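# Tight Seed Lengths for Convex Finite-Sum Optimization with Oblivious and Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random bits are needed to minimize an average of $n$ convex Lipschitz functions in arbitrary dimension. With $T$ subgradient queries, SGD reaches error $O(1/\sqrt T)$ and consumes about $T\log n$ bits. We give an explicit method that reaches error $O(\log T/\sqrt T)$ with $O(\log(nT)\log\log T)$ bits. More generally, roughly $k\log n$ bits give error $\tilde O(T^{-(1-2^{-k})/2})$, and we prove that this exponent cannot be improved until the seed length is close to $(k+1)\log n$. Hence $\Theta(\log n\log\log T)$ bits are necessary and sufficient for the rate of SGD, up to logarithmic factors in the error. Necessity holds for $n\ge T^3$ when the sampled indices do not depend on the data, and for all algorithms when $n$ is sufficiently large in terms of $T$.

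## 1 Introduction

Training on a large dataset is affordable because a few randomly chosen examples can stand in for all of them. Consider the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\}\tag{1}$$

with convex Lipschitz components. Stochastic gradient descent (SGD) solves it to accuracy $\varepsilon$ with $O(1/\varepsilon^2)$ subgradient queries, whatever the values of $n$ and $d$. Randomness is essential here, since every deterministic method needs $\Omega(n/\varepsilon)$ queries in high dimension (Woodworth and Srebro, 2016).

These results describe algorithms with unlimited randomness and algorithms with none. In the simpler task of estimating an average, very little randomness is needed, because pairwise independent samples have the same variance as independent ones. This argument does not carry over to optimization. The analysis of SGD needs the next index to be independent of the current iterate. With a short seed, a high-dimensional iterate can encode the entire seed after a few steps, and with it every future index.

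We therefore ask: what is the smallest error that can be guaranteed for (1), in every dimension, with $T$ queries and $s$ random bits?

Our upper bound comes from Algorithm 1. It tolerates iterates that depend on future indices, and it draws a new seed only once per phase. Logarithms are to base 2 throughout. A *block of level $h$* is an interval $\{b2^h+1,\dots,(b+1)2^h\}$ with integer $b\ge0$. Within an epoch, $S_t^h$ is the sum of the gradients $g_u$ over all $u<t$ in the level-$h$ block containing $t$. Thus $S_t^h$ is a running sum that is reset every $2^h$ steps.

> **Algorithm 1: Multiscale SGD**
>
> **Input:** budget $T$, number of phases $k$, parameters $\lambda_1,\dots,\lambda_k>0$. Set $c_1=0$.
>
> For each phase $j=1,\dots,k$:
>
> 1. Draw $i_1,\dots,i_T$ from the sampler of Lemma 1 with a fresh seed, and set $y=c_j$.
> 2. For each epoch $H=5,\dots,\lfloor\log T\rfloor-1-j$, put $m=2^H$ and $\gamma=8/(\lambda_jm)$. For $t=1,\dots,m$ compute
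> $$x_t=y-\gamma S_t^H-\frac\gamma H\sum_{h=0}^{H-1}S_t^h\tag{2}$$
> and $g_t=\nabla f_{i_t}(x_t)+\lambda_j(x_t-c_j)$. At the end of the epoch, replace $y$ by $\frac1m\sum_{t=1}^m x_t$.
> 3. Set $c_{j+1}=y$.
>
> **Output:** $c_{k+1}$.

## 2 Related Work

We are not aware of earlier work that determines the trade-off between random bits and queries for (1). Table 1 lists what existing analyses give.

**Table 1:** Dimension-free guarantees for convex Lipschitz finite sums with $T$ queries. The shuffling bounds assume that $T$ is a multiple of $n$.

| Method | Random bits | Error | Reference |
|---|---|---|---|
| SGD, independent indices | $O(T\log n)$ | $O(T^{-1/2})$ | Nemirovski and Yudin (1983) |
| SGD along an expander walk | $\log n+O(T)$ | $O(\sqrt{\log(nT)/T})$ | follows from Duchi et al. (2012) |
| SGD, random reshuffling | $O(T\log n)$ | $\tilde O(n^{1/4}T^{-1/2})$ | Koren et al. (2022); Liu and Zhou (2025) |
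| SGD, single shuffle | $O(n\log n)$ | $\tilde O(\min\{T^{-1/4},\sqrt{n/T}\})$ | Liu and Zhou (2025) |
| Algorithm 1, $k$ phases | $k(\log n+19\log T)$ | $O(T^{-(1-2^{-k})/2}\log T)$ | **Theorem 1** |
| Algorithm 1, $\lceil\log\log T\rceil$ phases | $O(\log(nT)\log\log T)$ | $O(T^{-1/2}\log T)$ | **Corollary 1** |

### 2.1 Upper Bounds

Generators for space-bounded computation (Nisan, 1992) have a seed at least as long as the memory of the algorithm, which for SGD grows with $d$. Our sampler combines two standard constructions: expander neighborhoods (Goldreich and Wigderson, 1997) and two-point sampling (Chor and Goldreich, 1989).

The analysis borrows several ideas.

- Measuring gradient noise only at a minimizer, and using convexity of the components elsewhere, is a known technique for SGD (Moulines and Bach, 2011), local SGD (Khaled et al., 2020) and reshuffling (Mishchenko et al., 2020).
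- Adding up learners that run on dyadic intervals appears in online learning (Cutkosky, 2020). Dyadic decomposition of uncorrelated sums goes back to the Rademacher–Menshov inequality.
- Our epochs double in length as in Hazan and Kale (2014).
- The phases are a form of proximal localization (Feldman et al., 2020; Davis et al., 2021; Asi et al., 2024). We use a doubly exponential schedule, of the kind familiar from learning with few switches (Cesa-Bianchi et al., 2013).

The new ingredient is the pathwise inequality of Lemma 2, which removes the need for conditionally unbiased gradients.

### 2.2 Lower Bounds

The closest work is that of Woodworth and Srebro (2016), who separate deterministic from randomized methods. We use two of their devices: omitting terms from the components that an algorithm is going to query, and rotating the instance at random. Penalties on directions that encode the sample also occur in lower bounds on generalization (Feldman, 2016; Amir et al., 2021). Our construction nests such penalties so that each level costs the algorithm almost $\log n$ further bits.

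## 3 Settings and Contributions

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz, and $f$ has a minimizer $x_*$ with $\|x_*\|\le D$. A query $(i,x)$ returns $f_i(x)$ and a subgradient $\nabla f_i(x)$, which is a fixed function of $(i,x)$.

An *algorithm with $s$ bits* knows $n,T,G,D,d$ and draws a uniform seed $\omega\in\{0,1\}^s$. It makes $T$ queries and outputs a point $\hat x$. The queries and the output are arbitrary Borel functions of the seed and the earlier replies. The algorithm has *oblivious sampling* if its indices do not depend on the replies; its query points remain unrestricted. All methods in Table 1 have oblivious sampling. We say *adaptive sampling* when there is no restriction.

For either class, define the minimax error

$$\mathcal E(n,T,s)=\inf_{\text{algorithms}}\ \sup_{d,\ \text{instances}}\ \frac{\mathbb E f(\hat x)-f(x_*)}{GD}.$$

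We also write

$$\varepsilon_k=T^{-(1-2^{-k})/2},\qquad W=\begin{cases}T&\text{for oblivious sampling,}\\4^{T^2}&\text{for adaptive sampling.}\end{cases}$$

The rates $\varepsilon_0,\varepsilon_1,\varepsilon_2,\varepsilon_3,\dots$ are $1,\ T^{-1/4},\ T^{-3/8},\ T^{-7/16},\dots$

**Contributions.**

1. Algorithm 1 has error $O(GD\varepsilon_k\log T)$ with $k(\log n+19\log T)$ bits. For the rate $\tilde O(1/\sqrt T)$, this reduces the dependence of the seed length on $T$ from linear to polylogarithmic.
2. Every algorithm with fewer than $(k+1)\log\frac n{2TW}$ bits has error $\Omega(GD\varepsilon_k)$.
3. For large $n$, the two bounds identify the seed length needed for the rate of SGD as $(1+o(1))\log n\log\log T$.

## 4 Convergence Theory

For a sequence of vectors $(\xi_t)$ and a set of times $J$, write $\xi_J=\sum_{t\in J}\xi_t$. Within a phase, our analysis uses randomness only to bound $\mathbb E\|\xi_J\|^2$, where $\xi_t$ is the gradient noise at one fixed point. The proofs are in the supplementary material.

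### 4.1 Upper Bound

Algorithm 1 and Lemmas 1 and 3 take $n$ to be a power of four. Otherwise, let $n'\in[n,4n)$ be a power of four, multiply each component by $n'/n$, and append $n'-n$ zero functions. This padding preserves $f$ and replaces $G$ by $4G$.

**Lemma 1.** There is an explicit map from $\log n+6\lceil3\log T\rceil$ uniform bits to indices $i_1,\dots,i_T\in[n]$ with the following property. If fixed vectors $\xi(1),\dots,\xi(n)$ satisfy $\sum_i\xi(i)=0$ and $\frac1n\sum_i\|\xi(i)\|^2\le\sigma^2$, then for every $J\subseteq[T]$,
$$\mathbb E\Big\|\sum_{t\in J}\xi(i_t)\Big\|^2\le2\sigma^2|J|.$$

The next lemma is deterministic. In particular, $y$ and $g_t$ may depend on the whole sequence $(\xi_t)$.

**Lemma 2.** Let $m=2^H$ with $H\ge1$, and let $\gamma>0$. Let $y,p,g_1,\dots,g_m,\xi_1,\dots,\xi_m$ be arbitrary vectors, and define $x_t$ by (2). Let $\mathcal R$ be the set of right halves of the blocks in $[m]$ of levels $1,\dots,H$. Then

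$$\sum_{t=1}^m\langle g_t-\xi_t,x_t-p\rangle\le\frac{\|y-p\|^2}{\gamma}+\gamma\sum_{t=1}^m\|g_t\|^2+\frac\gamma2\|\xi_{[m]}\|^2+2\gamma H\sum_{J\in\mathcal R}\|\xi_J\|^2.$$

**The role of the restarted sums.** The correlation between iterates and noise splits into terms $\langle g_I,\xi_J\rangle$, where $I$ and $J$ are the two halves of a block. Independent sampling makes these terms vanish in expectation. In (2), the restarted sums instead produce a negative multiple of $\|g_I\|^2$ for every block $I$, and this absorbs them.

Together, the two lemmas show that one seed locates a proximal point accurately.

**Lemma 3.** Suppose Assumption 1 holds, $T\ge512$ and $j\le\lceil\log\log T\rceil$. Let $p_j$ minimize $f(x)+\frac{\lambda_j}2\|x-c_j\|^2$, and put $\nu=18G\log T/\sqrt T$. Then
$$\mathbb E\|c_{j+1}-p_j\|^2\le2^j\nu^2/\lambda_j^2 .$$

The phases convert these bounds on distance into a bound on function value.

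**Theorem 1.** Suppose Assumption 1 holds, $n\ge2$, $T\ge512$ and $1\le k\le\lceil\log\log T\rceil$. Run Algorithm 1 on the padded problem with
$$\lambda_j=\frac\nu D\,4^ja^{2^j-1},\qquad a=T^{2^{-k-1}},$$
where $\nu$ is computed from the padded Lipschitz constant. The algorithm makes at most $T$ queries, uses at most $k(\log n+19\log T)$ random bits, and satisfies
$$\mathbb E f(c_{k+1})-f(x_*)\le300\,GD\,\varepsilon_k\log T.$$

For $k=\lceil\log\log T\rceil$ we have $\varepsilon_k\le\sqrt{2/T}$, which gives the following.

**Corollary 1.** For $T\ge512$, expected error $425\,GD\log T/\sqrt T$ is attainable with $\lceil\log\log T\rceil(\log n+19\log T)$ bits and oblivious sampling.

**Computational cost.** The method stores $O(\log T)$ vectors and performs $O(\log T)$ vector operations per query.

### 4.2 Lower Bound

We now show that each phase requires its own seed.

**Theorem 2.** Let $T\ge2$ and $k\ge0$ be integers. Consider an algorithm with
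$$s<(k+1)\log\frac n{2TW}\tag{3}$$
bits, where $W$ corresponds to its type of sampling. In every sufficiently large dimension, there is an instance satisfying Assumption 1 on which, for every value of the seed,
$$f(\hat x)-f(x_*)\ge GD\,\varepsilon_k/64 .$$

**Idea of the construction.** The direction of the minimizer is revealed only together with noise, so following it leaves noise in the iterate. A second family of terms penalizes this noise. Their gradients allow it to be removed, but they introduce new noise, which a third family penalizes, and so on. We omit each penalty from the few components that are predictable from the noise it penalizes. To see the next family, the algorithm must therefore query an index that is still unpredictable.

Theorems 1 and 2 combine directly.

**Corollary 2.** Let $T\ge512$ and $1\le k\le\lceil\log\log T\rceil$. If
$$k(\log n+19\log T)\le s<(k+1)\big(\log n-\log(2TW)\big),$$
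then $\varepsilon_k/64\le\mathcal E(n,T,s)\le300\,\varepsilon_k\log T$.

**The exponent is a step function.** For large $n$, seeds of length $1.01\log n$ and $1.99\log n$ both give the rate $\tilde\Theta(T^{-1/4})$. A seed of length $2.01\log n$ gives $\tilde\Theta(T^{-3/8})$.

**Corollary 3.** Fix $c>1$, and let $s_*$ be the least $s$ with $\mathcal E(n,T,s)\le(\log T)^c/\sqrt T$. Let $T\to\infty$. Suppose that $n\ge T^3$ in the oblivious case, or $n\ge8^{T^2}$ in the adaptive case. Then
$$s_*=\Theta(\log n\log\log T).$$
If moreover $\log n/\log W\to\infty$, then $s_*=(1+o(1))\log n\log\log T$.

**What remains open.** The two error bounds differ by a factor of order $\log T$. For adaptive sampling, the lower bound needs $\log n=\Omega(T^2)$, and we do not know whether it holds for $n$ polynomial in $T$. Finally, the hard instance depends on the algorithm and has very large dimension. It limits dimension-free worst-case guarantees and does not determine the seed length for a given $d$.

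# Supplementary Material

## A Basic Facts and Notation

We write $[n]=\{1,\dots,n\}$, and norms are Euclidean. For finite convex functions on $\mathbb R^d$, subdifferentials are monotone and $\partial f=\frac1n\sum_i\partial f_i$. Subgradients of a $G$-Lipschitz convex function have norm at most $G$. We also use Young's inequality $\langle u,v\rangle\le\frac b2\|u\|^2+\frac1{2b}\|v\|^2$ for $b>0$.

The only other external result is the Margulis–Gabber–Galil expander.

**Proposition 1** (see Hoory et al., 2006, Theorem 8.2). For every perfect square $n$, there is an explicit undirected 8-regular multigraph on $n$ vertices whose random-walk matrix $A$ satisfies $\|A\psi\|\le\frac{5\sqrt2}8\|\psi\|$ for all $\psi\in\mathbb R^n$ with $\sum_i\psi_i=0$.

## B Proofs for the Upper Bound

### B.1 Proof of Lemma 1

Let $q=\lceil3\log T\rceil$. In the graph of Proposition 1, number the eight edges at each vertex. Identify $[8]^q$ with the field of $2^{3q}$ elements, and fix distinct field elements $z_1,\dots,z_T$.

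The seed consists of a uniform vertex $v$ and two uniform field elements $b_1,b_2$, which takes $\log n+6q$ bits. Let $i_t$ be the endpoint of the walk that starts at $v$ and follows the edge sequence $b_1+b_2z_t$.

Each $i_t$ is uniform, so $\mathbb E\|\xi(i_t)\|^2\le\sigma^2$. For $t\ne u$, the two edge sequences are independent and uniform. Hence, given $v$, the indices $i_t$ and $i_u$ are independent with law $A^q(v,\cdot)$. Applying Proposition 1 to each coordinate gives

$$\mathbb E\langle\xi(i_t),\xi(i_u)\rangle=\frac1n\sum_v\|(A^q\xi)(v)\|^2\le\Big(\frac{25}{32}\Big)^q\sigma^2\le\frac{\sigma^2}T,$$

since $(25/32)^3<1/2$. Expanding the square yields the bound $|J|\sigma^2+|J|^2\sigma^2/T\le2|J|\sigma^2$. ∎

### B.2 Proof of Lemma 2

The left-hand side equals

$$\sum_t\langle g_t,x_t-y\rangle\;-\;\sum_t\langle\xi_t,x_t-y\rangle\;+\;\langle g_{[m]}-\xi_{[m]},y-p\rangle .$$

*First term.* For a block $I$ of level $h$, expanding $\|g_I\|^2$ gives
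$$\sum_{t\in I}\langle g_t,S_t^h\rangle=\tfrac12\|g_I\|^2-\tfrac12\sum_{t\in I}\|g_t\|^2.$$
The weights of the $H+1$ levels in (2) sum to $2\gamma$. Therefore

$$\sum_t\langle g_t,x_t-y\rangle=\gamma\sum_t\|g_t\|^2-\frac\gamma2\|g_{[m]}\|^2-\frac\gamma{2H}\sum_{I:\ \mathrm{level}(I)<H}\|g_I\|^2.\tag{4}$$

*Second term.* For $u<t$, there is exactly one block whose left half $I$ contains $u$ and whose right half $J$ contains $t$. If $I$ has level $h$, the coefficient of $g_u$ in $y-x_t$ is
$$\gamma_I=\gamma+\gamma(H-1-h)/H\in[\gamma,2\gamma].$$
Summing over the pairs of halves $(I,J)$ and applying Young's inequality,

$$-\sum_t\langle\xi_t,x_t-y\rangle=\sum_{(I,J)}\gamma_I\langle g_I,\xi_J\rangle\le\sum_{(I,J)}\Big(\frac\gamma{2H}\|g_I\|^2+2\gamma H\|\xi_J\|^2\Big).\tag{5}$$

*Third term.* By Young's inequality,

$$\langle g_{[m]}-\xi_{[m]},y-p\rangle\le\frac\gamma2\|g_{[m]}\|^2+\frac\gamma2\|\xi_{[m]}\|^2+\frac{\|y-p\|^2}\gamma.\tag{6}$$

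The left halves in (5) are distinct blocks of level less than $H$. So the negative terms in (4) cancel every term $\|g_I\|^2$ in (5) and the term $\|g_{[m]}\|^2$ in (6). Adding the three displays proves the lemma. ∎

### B.3 Proof of Lemma 3

Condition on the seeds of the earlier phases, and drop the subscript $j$ from $c_j,p_j,\lambda_j$. The points $c$ and $p$ are then fixed.

By optimality of $p$, there are $v_i\in\partial f_i(p)$ whose mean is $\bar v=\lambda(c-p)$. In particular, $\|c-p\|\le G/\lambda$. The vectors $\xi(i)=v_i-\bar v$ satisfy the hypothesis of Lemma 1 with $\sigma=G$. Put $\xi_t=\xi(i_t)$.

Consider an epoch of length $m=2^H$ that starts at $y$. We have
$$g_t-\xi_t=\nabla f_{i_t}(x_t)-v_{i_t}+\lambda(x_t-p),\qquad g_t=\nabla f_{i_t}(x_t)-\bar v+\lambda(x_t-p).$$
Monotonicity of $\partial f_{i_t}$ and the Lipschitz bound then give, for every value of the seed,

$$\langle g_t-\xi_t,x_t-p\rangle\ge\lambda\|x_t-p\|^2,\qquad\|g_t\|^2\le8G^2+2\lambda^2\|x_t-p\|^2 .$$

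Insert both bounds into Lemma 2 and take expectations. We use Lemma 1, the identity $\sum_{J\in\mathcal R}|J|=Hm/2$, and $\gamma\lambda=8/m\le1/4$ to obtain

$$\frac\lambda2\sum_{t=1}^m\mathbb E\|x_t-p\|^2\le\frac{\mathbb E\|y-p\|^2}\gamma+\gamma mG^2(9+2H^2).$$

This step does not require $y$ to be independent of the indices.

Let $y_H$ be the average produced by epoch $H$, and let $y_4=c$. For $H\ge5$ we have $9+2H^2\le\frac52H^2$. Jensen's inequality and $\gamma=8/(\lambda m)$ now give

$$\mathbb E\|y_H-p\|^2\le\frac14\,\mathbb E\|y_{H-1}-p\|^2+\frac{40G^2H^2}{\lambda^22^H}.$$

By induction,
$$\mathbb E\|y_H-p\|^2\le\frac{80G^2H^2}{\lambda^22^H},$$
where the base case $H=4$ follows from $\|c-p\|\le G/\lambda$.

The phase ends with $c_{j+1}=y_H$ for $H=\lfloor\log T\rfloor-1-j$. The assumptions on $T$ and $j$ ensure $H\ge4$. Since $2^H\ge T/2^{j+2}$ and $H\le\log T$, the bound is at most
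$$\frac{320\cdot2^jG^2\log^2T}{\lambda^2T}\le\frac{2^j\nu^2}{\lambda^2}.\qquad∎$$

### B.4 Proof of Theorem 1

Phase $j$ makes fewer than $2^{\lfloor\log T\rfloor-j}\le T/2^j$ queries, so the total is at most $T$. After padding, each phase uses at most
$$\log n+2+6\lceil3\log T\rceil\le\log n+19\log T$$
bits.

Let $G$ now denote the Lipschitz constant of the padded problem. The definition of $p_j$ and the Lipschitz property give

$$f(p_1)\le f(x_*)+\frac{\lambda_1}2D^2,\qquad f(p_{j+1})\le f(p_j)+\frac{\lambda_{j+1}}2\|c_{j+1}-p_j\|^2,$$

$$f(c_{k+1})\le f(p_k)+G\|c_{k+1}-p_k\|.$$

Summing these inequalities and applying Lemma 3,

$$\mathbb Ef(c_{k+1})-f(x_*)\le\frac{\lambda_1D^2}2+\sum_{j=1}^{k-1}\frac{2^j\nu^2\lambda_{j+1}}{2\lambda_j^2}+\frac{2^{k/2}G\nu}{\lambda_k}.$$

The first term equals $2a\nu D$. The $j$-th summand equals $2^{1-j}a\nu D$, so the sum is at most $2a\nu D$. Since $a^{2^k}=\sqrt T$, the last term is at most $GDa/\sqrt T$.

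As $a/\sqrt T=\varepsilon_k$, the total is at most $(72\log T+1)GD\varepsilon_k\le73\,GD\varepsilon_k\log T$. Padding multiplies the Lipschitz constant by four, which gives the stated bound. ∎

## C Proofs for the Lower Bound

By rescaling, it suffices to treat $G=2$ and $D=1$. Condition (3) implies $n>2TW\ge4T$.

### C.1 The Construction

**Parameters.** For $j=1,\dots,k+1$, let $\alpha_j=(2\sqrt T)^{-1+2^{j-1-k}}$. Then $\alpha_j\le1$, and for $j\le k$,

$$\alpha_{j+1}=2\sqrt T\,\alpha_j^2 .\tag{7}$$

Put $\delta=\alpha_1$ and $\zeta=\delta/(8T)$. Note that $\delta\ge\varepsilon_k/2$.

**Labels.** The labels of level 1 are the indices $i\in[n]$. For $2\le j\le k+1$, a label of level $j$ is a triple $\tau=(P,i,r)$. Here $P$ is a nonempty set of at most $T$ labels of level $j-1$, $i\in[n]$ and $r\in[T]$. We call the members of $P=P(\tau)$ the *parents* of $\tau$. At every level, we write $\operatorname{ind}(\tau)=i$.

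**Affine pieces.** Let $\mathbb R^N$ have an orthonormal basis consisting of $e_0$ and one vector $e_\tau$ for each label. Denote the coordinates of $z\in\mathbb R^N$ by $z_0$ and $z_\tau$. For $\tau$ of level 1, define

$$w_\tau=e_\tau+\delta e_0,\qquad\phi_\tau(z)=\delta-\langle w_\tau,z\rangle .$$

For $\tau$ of level $j\ge2$, define

$$w_\tau=e_\tau-\frac{\alpha_j}{\sqrt T}\sum_{\rho\in P(\tau)}e_\rho,\qquad\phi_\tau(z)=-\zeta|P(\tau)|-\langle w_\tau,z\rangle .$$

In both cases $\|w_\tau\|\le\sqrt2$.

**The instance.** We will first choose a matrix $U\in\mathbb R^{d\times N}$ with orthonormal columns, and then a set $\mathcal A$ of labels. The components are

$$f_i(x)=\max\Big\{0,\ \ 2\|x\|-2,\ \ \max_{\tau\in\mathcal A:\ \operatorname{ind}(\tau)=i}\phi_\tau(U^\top x)\Big\}.\tag{8}$$

They are convex, nonnegative and 2-Lipschitz. All of them vanish at the unit vector $x_*=Ue_0$. So Assumption 1 holds and $f(x_*)=0$.

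The oracle returns the gradient of a piece that attains the maximum. Ties are broken by a fixed order in which the zero piece comes first. A label is never selected when $\|x\|\ge6$, because then
$$2\|x\|-2>1+\sqrt2\|x\|\ge\phi_\tau(U^\top x).$$

**Words.** Each reply is described by a *symbol*, which is "zero", "norm" or a label. The value and the gradient are determined by the symbol, the query point and, for a label $\tau$, the vector $Uw_\tau$.

A *word* $\pi$ is a sequence of at most $T$ symbols. We write $\tau\in\pi$ if the label $\tau$ occurs in $\pi$, and we set $V_\pi=\operatorname{span}\{w_\tau:\tau\in\pi\}$.

Given $U$, a seed $\omega$ and a word $\pi$, run the algorithm while answering its queries as $\pi$ prescribes, whether or not these answers agree with (8). (For the symbol "norm" at $x=0$, use the gradient $0$.) Let $(i(\omega,\pi),x(\omega,\pi))$ be its next query. If $\pi$ has length $T$, let $x(\omega,\pi)$ be its output. These quantities do not depend on $\mathcal A$, and they depend on $U$ only through its restriction to $V_\pi$.

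### C.2 Preliminary Lemmas

**Lemma 4.** For all sufficiently large $d$, there is a matrix $U$ with the following property. Let $\omega$ be any seed and $\pi$ any word such that $x=x(\omega,\pi)$ has norm at most 6. Then the orthogonal projection $z$ of $U^\top x$ onto $V_\pi$ satisfies
$$|\phi_\tau(U^\top x)-\phi_\tau(z)|<\zeta/2\qquad\text{for every label }\tau.$$

*Proof.* Draw $U$ uniformly among matrices with orthonormal columns. Fix $(\omega,\pi)$, and condition on the restriction of $U$ to $V_\pi$. This determines $x$.

For each unit vector $u\perp V_\pi$, the vector $Uu$ is uniform on the unit sphere of $(UV_\pi)^\perp$, a space of dimension at least $d-T$. Summing $\mathbb E\langle x,Uu\rangle^2$ over an orthonormal basis of $V_\pi^\perp$ shows that the conditional expectation of $\|U^\top x-z\|^2$ is at most $N\|x\|^2/(d-T)$. By Markov's inequality,

$$\mathbb P\Big(\|U^\top x-z\|>\frac\zeta{20}\|x\|\Big)\le\frac{400N}{\zeta^2(d-T)}.$$

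The number of pairs $(\omega,\pi)$ is finite and does not depend on $d$. So for large $d$, some $U$ avoids all these events. For this $U$, the difference in the statement is at most $\sqrt2\cdot6\zeta/20<\zeta/2$. ∎

Fix such a $U$. Call a word *legal for $\omega$* if every occurrence of a label $\tau$ in it satisfies two conditions, where $\pi'$ is the part of the word before that occurrence:

- $\operatorname{ind}(\tau)=i(\omega,\pi')$;
- all parents of $\tau$ occur in $\pi'$.

The vector $w_\tau$ is supported on $\tau$, its parents and the coordinate $0$. Hence, for a legal word $\pi$,

$$z\in V_\pi\ \text{ and }\ \tau\notin\pi\quad\Longrightarrow\quad z_\tau=0.\tag{9}$$

**Lemma 5.** Under (3), there is a set $\mathcal A$ of labels with the following properties.

(a) At least $n/2$ labels of level 1 belong to $\mathcal A$. If $P\subseteq\mathcal A$ is a nonempty set of at most $T$ labels of a common level $j\le k$, then $(P,i,1)\in\mathcal A$ for at least $n/2$ indices $i$.

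(b) If $(P,i,r)\in\mathcal A$, then $(P',i,r')\in\mathcal A$ for every nonempty $P'\subseteq P$ and every $r'\in[T]$.

(c) No label in $\mathcal A$ of level $k+1$ occurs in a word that is legal for some seed.

*Proof.* Let $I(\omega)$ be the set of indices $i(\omega,\pi)$ over all words $\pi$ of length less than $T$ that are legal for $\omega$. We claim that $|I(\omega)|\le W$.

For oblivious sampling this is immediate. For adaptive sampling, a legal word of length $t<T$ has at most $3+T(2^t-1)\le4^T$ legal one-symbol extensions. These are "zero", "norm", one label of level 1, and the labels specified by a nonempty set of earlier labels and a value of $r$. Thus $|I(\omega)|\le\sum_{t<T}4^{Tt}\le4^{T^2}$.

Put $\beta=2TW/n$. For a set $\Omega$ of seeds, define its set of predictable indices as

$$B(\Omega)=\big\{i\in[n]:\ |\{\omega\in\Omega:i\in I(\omega)\}|>\beta|\Omega|\big\}.$$

There are at most $W|\Omega|$ pairs $(\omega,i)$ with $\omega\in\Omega$ and $i\in I(\omega)$. Therefore $|B(\Omega)|\le W/\beta=n/(2T)$.

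Let $\Omega_\tau$ be the set of seeds for which some legal word contains $\tau$. Define $\mathcal A$ level by level:

- A label $i$ of level 1 is in $\mathcal A$ exactly when $i\notin B(\{0,1\}^s)$.
- A label $(P,i,r)$ is in $\mathcal A$ exactly when $P\subseteq\mathcal A$ and $i\notin\bigcup_{\rho\in P}B(\Omega_\rho)$.

Property (b) is immediate. Property (a) holds because a union of at most $T$ sets $B(\cdot)$ has at most $n/2$ elements.

For (c), observe that $\omega\in\Omega_\tau$ implies $\operatorname{ind}(\tau)\in I(\omega)$, and also $\omega\in\Omega_\rho$ for every parent $\rho$ of $\tau$. So a label $\tau\in\mathcal A$ of level 1 has $|\Omega_\tau|\le\beta2^s$. A label $\tau\in\mathcal A$ with a parent $\rho$ has $|\Omega_\tau|\le\beta|\Omega_\rho|$, and $\rho\in\mathcal A$.

By induction, $|\Omega_\tau|\le\beta^j2^s$ for every $\tau\in\mathcal A$ of level $j$. Condition (3) says that $\beta^{k+1}2^s<1$. Hence $\Omega_\tau$ is empty for every $\tau\in\mathcal A$ of level $k+1$. ∎

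The instance (8) is now fully specified.

**Lemma 6.** For every seed $\omega$, the replies in the actual run on (8) form a word that is legal for $\omega$.

*Proof.* We use induction on the number of queries. Suppose the first $t<T$ replies form a legal word $\pi$. The next query is $(i,x)=(i(\omega,\pi),x(\omega,\pi))$.

Any label selected by the oracle has index $i$. So we only need to rule out a reply $\tau=(P,i,r)$ with a parent that does not occur in $\pi$. Suppose such a reply is given, and let $j$ be its level. Then $\|x\|<6$, and we let $z$ be as in Lemma 4.

Since $\pi$ is legal, $\tau\notin\pi$. Let $P'\subsetneq P$ consist of the parents that occur in $\pi$. By (9),

$$\phi_\tau(z)=-\zeta|P|+\frac{\alpha_j}{\sqrt T}\sum_{\rho\in P'}z_\rho .$$

If $P'$ is empty, then $\phi_\tau(z)\le-\zeta$. Lemma 4 gives $\phi_\tau(U^\top x)<0$, so this piece does not attain the maximum in (8).

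If $P'$ is nonempty, choose $r'$ such that $\tau'=(P',i,r')\notin\pi$. This is possible because $t<T$. By Lemma 5(b), $\tau'\in\mathcal A$. By (9), $\phi_{\tau'}(z)\ge\phi_\tau(z)+\zeta$. Lemma 4 then gives $\phi_{\tau'}(U^\top x)>\phi_\tau(U^\top x)$, so again $\tau$ does not attain the maximum.

Both cases contradict the selection of $\tau$. ∎

### C.3 Proof of Theorem 2

Fix a seed, and let $\pi$ be the word of its $T$ replies. All labels in $\pi$ belong to $\mathcal A$. By Lemma 6 the word is legal, so by Lemma 5(c) it contains no label of level $k+1$.

If $\|\hat x\|>6$, then $f(\hat x)\ge10$ and the theorem holds. Otherwise, let $z\in V_\pi$ be the projection given by Lemma 4. Write $z=\sum_\tau b_\tau w_\tau$, summing over the distinct labels in $\pi$. Let $P_j$ be the set of these labels that have level $j$ and $b_\tau>0$. Define

$$C_j=\sum_{\tau\in P_j}b_\tau,\qquad\theta_j=\frac\delta{2\alpha_j^2}.$$

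Note that $C_{k+1}=0$. We show that at least $n/2-T$ indices $i$ have a label $\tau\in\mathcal A$ with $\operatorname{ind}(\tau)=i$ and $\phi_\tau(z)\ge3\delta/8$.

*Case 1: $C_1\le\theta_1$.* Only labels of level 1 contribute to $z_0$, so
$$z_0\le\delta C_1\le\delta\theta_1=1/2.$$
By Lemma 5(a), at least $n/2-T$ labels $\tau\in\mathcal A$ of level 1 do not occur in $\pi$. For each of them, (9) gives $\phi_\tau(z)=\delta-\delta z_0\ge\delta/2$.

*Case 2: $C_1>\theta_1$.* Let $j$ be the largest level with $C_j>\theta_j$. Then $j\le k$, the set $P_j$ is nonempty, and $C_{j+1}\le\theta_{j+1}$. Only labels of levels $j$ and $j+1$ contribute to coordinates of level $j$. Hence

$$\sum_{\rho\in P_j}z_\rho=C_j-\frac{\alpha_{j+1}}{\sqrt T}\sum_{\substack{\tau\in\pi\\ \mathrm{level}(\tau)=j+1}}b_\tau\,|P(\tau)\cap P_j|\ \ge\ C_j-\alpha_{j+1}\sqrt T\,C_{j+1}.$$

By Lemma 5(a), there are at least $n/2-T$ indices $i$ for which $\tau=(P_j,i,1)$ belongs to $\mathcal A$ and does not occur in $\pi$. For each of them, (9) and (7) give

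$$\phi_\tau(z)\ge-\zeta T+\frac{\alpha_{j+1}}{\sqrt T}\theta_j-\alpha_{j+1}^2\theta_{j+1}=-\frac\delta8+\delta-\frac\delta2=\frac{3\delta}8 .$$

In both cases, Lemma 4 shows that $f_i(\hat x)\ge3\delta/8-\zeta/2\ge\delta/4$ for at least $n/2-T\ge n/4$ indices. The other components are nonnegative. Therefore

$$f(\hat x)-f(x_*)\ge\frac\delta{16}\ge\frac{\varepsilon_k}{32}=\frac{GD\,\varepsilon_k}{64}.\qquad∎$$

### C.4 Proof of Corollary 3

For large $T$ we have $425\log T\le(\log T)^c$. Corollary 1 then gives
$$s_*\le\lceil\log\log T\rceil(\log n+19\log T).$$

For the lower bound, let $Q=\log T/\log\big(64(\log T)^c\big)$ and $k=\lceil\log Q\rceil-2$, which is nonnegative for large $T$. Then $2^{k+1}<Q$, which is equivalent to $\varepsilon_k/64>(\log T)^c/\sqrt T$. Theorem 2 therefore gives

$$s_*\ge(k+1)\log\frac n{2TW}\ge\big(\log\log T-O(\log\log\log T)\big)\big(\log n-\log(2TW)\big).$$

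Under either of the stated conditions on $n$, the last factor is $\Omega(\log n)$, and $\log T=O(\log n)$. This proves the first claim. If $\log n/\log W\to\infty$, then both $\log(2TW)$ and $\log T$ are $o(\log n)$, which proves the second. ∎
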